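\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\col}{col}

\title{Data-Driven Observer Design for Descriptor Systems\\ without Excitation or Matching Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
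This paper determines when one finite, noise-free input--state--output record suffices to design a state observer for a regular descriptor system. The prior knowledge consists of upper bounds, possibly trivial, on the index, the number of unknown inputs, and the dimension of the space of states that can occur with zero known input. Neither an excitation condition nor a matching condition is assumed. We compute which of the equations satisfied by the record can be trusted. From them we obtain necessary and sufficient rank conditions for one linear estimator with a prescribed delay to converge for every system consistent with the record and the bounds, and we construct an observer whenever these conditions hold. The conditions can hold even though the record does not identify the system. The equivalence theorems of Zhang, Wang, Huang, Sun and Fernando follow as special cases. When the dimension bound is trivial, the conditions are also necessary for nonlinear estimators. An example shows that this extension fails for general bounds.
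\end{abstract}

\section{Introduction}

An observer reconstructs the state of a system from its inputs and outputs. For descriptor systems, which combine dynamics with algebraic constraints, the task is complicated by the dependence of the present state on future inputs. When the model is known, the problem is well understood; see \cite{Dai,DB,HM} and, for the behavioral theory, \cite{VW}.

When only recorded trajectories are available, Turan and Ferrari-Trecate \cite{TF} showed how to design an unknown input observer (UIO) for a standard state-space system. Disar\`o and Valcher \cite{DV} proved that, for sufficiently rich data, the data-based and model-based existence conditions agree. They also treated delayed UIOs and their relation to data informativity \cite{DVdelay}. Bharti and Pal \cite{BP} design deadbeat observers for higher-order systems from data that span the relevant trajectory segments.

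The closest work is that of Zhang, Wang, Huang, Sun and Fernando \cite{Z}. For regular descriptor systems, their Theorems~2 and~4 equate the existence of an observer with a rank test on the data and with detectability. Two hypotheses are used. The first is dual normalizability or, with unknown inputs, a matching condition. The second is an excitation condition in the spirit of the fundamental lemma \cite{SFW}. It is stated in terms of the slow state and the unknown input, and it requires at least $n_1+(m+q)(s+1)$ transitions. Here $n_1$ is the slow order, $s$ is the index, and $m$ and $q$ count the known and unknown inputs.

Without excitation, the record may satisfy equations that the system does not, and the rank test may then accept a wrong observer. The appropriate question is that of data informativity \cite{vW,MWB}: does one observer work for all systems consistent with the record? Prior knowledge affects such questions, as shown for identification under bounds on order and lag in \cite{CR} and for analysis under affine constraints in \cite{ZX}. The natural prior knowledge for a descriptor system consists of bounds on its slow order and index. These constraints are not affine, and we know of no earlier answer in this setting.

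For a single noise-free record and known bounds of this kind, we prove the following.
\begin{enumerate}
\item One block Toeplitz matrix determines which equations of the record can be trusted. Almost every direction of violation that these equations leave open is realized by a consistent regular system (Lemmas~\ref{lem:confine}--\ref{lem:generic}).
\item With both hypotheses of \cite{Z} removed, we characterize the existence of a common linear estimator with any prescribed delay (Theorem~\ref{thm:main}). The test consists of one scalar condition and a rank condition on explicitly extended data.
\item Under the excitation condition of \cite{Z}, we find the exact replacement for the matching condition (Corollary~\ref{cor:rich}). We also give the exact condition when the only bound is on the number of unknown inputs (Corollary~\ref{cor:noprior}). Both results cover nonlinear estimators.
\end{enumerate}

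Section~\ref{sec:pre} contains the preliminaries and the model-based result. Section~\ref{sec:main} proves the main theorem, and Section~\ref{sec:cases} derives the two corollaries. Examples are given in Section~\ref{sec:ex}.

\emph{Notations:} Time runs over $\mathbb Z_0=\{0,1,\dots\}$, and $x^+$ stands for $x(k+1)$. We write $\rk$, $\im$, $\Ker$ and $\dagger$ for rank, image, right kernel and Moore--Penrose inverse. The symbol $\col$ denotes vertical stacking, and $e_i$ is the $i$th unit vector. Empty matrices are allowed.

\section{Preliminaries and model-based observers}\label{sec:pre}

A \emph{plant} is a system
\begin{equation}\label{plant}
Ex(k+1)=Ax(k)+Bu(k)+F\eta(k),\qquad y(k)=Cx(k),
\end{equation}
with $E,A\in\R^{n\times n}$ and $\det(\lambda E-A)\not\equiv0$. The input $u(k)\in\R^m$ is known and $\eta(k)\in\R^q$ is unknown. We allow $q=0$, and $F$ may have any rank. A \emph{trajectory} is a triple $(x,u,y)$ that solves \eqref{plant} on $\mathbb Z_0$ for some $\eta$. In Weierstrass coordinates $x=P\col(z_1,z_2)$, the plant reads \cite{Dai}
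\begin{equation}\label{weier}
z_1^+=A_1z_1+B_1u+F_1\eta,\qquad Rz_2^+=z_2+B_2u+F_2\eta,
\end{equation}
where $z_1\in\R^{n_1}$ and $R$ is nilpotent. If $R^s=0$, then
\begin{equation}\label{fast}
z_2(k)=-\sum_{j=0}^{s-1}R^j\bigl(B_2u(k+j)+F_2\eta(k+j)\bigr).
\end{equation}

\begin{definition}
For integers $\nu\ge0$ and $s\ge1$, the class $\cM_n(\nu,s,q)$ consists of the plants \eqref{plant} with
\[
R^s=0,\qquad n_1+\rk Q_F\le\nu,\qquad\text{where } Q_F=[F_2,RF_2,\dots,R^{s-1}F_2].
\]
\end{definition}

Thus $\nu$ bounds the dimension of the space of states that can occur with $u=0$. For $q=0$ it bounds the slow order. The choice $\nu=s=n$ imposes no restriction.

\begin{definition}
An \emph{estimator with delay} $\ell\ge0$ is a sequence of maps
\[
\hat x(k)=\psi_k\bigl(u(0),\dots,u(k+\ell-1),\,y(0),\dots,y(k+\ell)\bigr).
\]
It is \emph{linear} if every $\psi_k$ is linear. It is \emph{valid} for a system if $x(k)-\hat x(k)\to0$ on every trajectory of that system.
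\end{definition}

We also need rectangular systems. A \emph{model} on $\R^r$ is a set of $\mu$ equations
\begin{equation}\label{model}
\cE x^+=\cA x+\cB u,\qquad \rk[\cE,\cA,\cB]=\mu .
\end{equation}
A solution $(x,x^+,u)$ is a \emph{transition}, and a \emph{path} consists of $s$ consecutive transitions. The model of a plant is $(NE,NA,NB)$, where $N$ has full row rank and $\Ker N=\im F$.

Let $V$ be the space of initial states of paths with $u=0$, and put $\omega=\dim(V\cap\Ker\cE)$. We call the model \emph{admissible} if $\dim V\le\nu$ and $\omega\le q$. Passing to a subspace of transitions, possibly on a smaller state space, can only shrink $V$ and $\Ker\cE$. It therefore preserves admissibility.

A \emph{chain} of length $j$ is a tuple $w=(w_0,\dots,w_{j-1})$ of rows in $\R^{1\times\mu}$ such that
\begin{equation}\label{chain}
w_0\cE=0,\qquad w_i\cE=w_{i-1}\cA\quad(1\le i<j).
\end{equation}
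These chains form a space $\Lambda_j$, the left kernel of a $j\mu\times jr$ block Toeplitz matrix. It is invariant under the nilpotent shift $Jw=(0,w_0,\dots,w_{j-2})$. Put
\[
\Lambda^0=\{w\in\Lambda_s:w_{s-1}\cA=0\},\qquad H=\{w_0:w\in\Lambda_{s+1}\}.
\]

\begin{lemma}[Counting chains]\label{lem:count}
Every model satisfies
\begin{equation}\label{count}
\dim V=r-\dim\Lambda_s+\dim\Lambda^0,\qquad \omega=r-\mu+\dim H .
\end{equation}
If $w_i\cB=0$ for all $w\in\Lambda^0$ and all $i$, then every input sequence of length $s$ is the input of a path.
\end{lemma}

\begin{proof}
Multiply \eqref{model} at time $k$ by a row $w_{s-1-k}$ and sum over $0\le k<s$. The states $x(1),\dots,x(s)$ cancel exactly when $w\in\Lambda_s$, and $x(0)$ cancels as well exactly when $w\in\Lambda^0$. The solvability criterion for linear equations gives the last assertion. It also shows that $V$ is the annihilator of $\{w_{s-1}\cA:w\in\Lambda_s\}$, which is the first formula.

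The $j$-step solutions with $x(0)=0$ and $u=0$ form a space of dimension $\pi_j=j(r-\mu)+\dim\Lambda_j$. For $j=s+1$, evaluation at time $1$ maps this space onto $V\cap\Ker\cE$, with a kernel of dimension $\pi_s$. Hence $\omega=\pi_{s+1}-\pi_s$. The chains in $\Lambda_{s+1}$ with zero first entry are the tuples $(0,w)$ with $w\in\Lambda_s$. So $\dim\Lambda_{s+1}-\dim\Lambda_s=\dim H$, and the second formula follows.
\end{proof}

By the Kronecker canonical form \cite[Ch.~XII]{G}, real invertible transformations of the states and equations split a model into blocks. A \emph{slow} block has the form $x^+=A_0x+B_0u$. Every other block has $b$ scalar states and equations
\begin{equation}\label{block}
x_i^+=x_{i+1}+\beta_iu,\qquad\text{with the convention } x_0=x_{b+1}=0 .
\end{equation}
We call \eqref{block} equation $i$ of the block. The three types are
\[
\text{U: } 1\le i\le b-1,\qquad \text{N: } 0\le i\le b-1,\qquad \text{O: } 0\le i\le b,
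\]
where $b\ge1$ for types U and N, and $b\ge0$ for type O. An O block is \emph{short} if $b<s$.

The spaces $V$, $\Lambda_j$, $\Lambda^0$ and $H$ are direct sums over the blocks. Slow and U blocks have no nonzero chains, because their $\cE$ has full row rank. In an N or O block, let $f_i$ be the row that selects equation $i$, with $f_i=0$ if there is no such equation. The left kernel of $\cE$ is spanned by $f_0$, so $\dim\Lambda_j\le j$. In an N block we have $\cA=I$ and $\cE^b=0$. Substitution in \eqref{chain} now gives three facts.
\begin{itemize}
\item[(K1)] In an O block, or an N block with $b\ge j$, the tuple $f=(f_0,\dots,f_{j-1})$ is a chain, and $f,Jf,\dots,J^{j-1}f$ is a basis of $\Lambda_j$.
\item[(K2)] Only short O blocks contribute to $\Lambda^0$. Each contributes the basis $J^if$, $0\le i<s-b$.
\item[(K3)] Only O blocks and N blocks with $b>s$ contribute to $H$.
\end{itemize}

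\begin{lemma}[Regular completion]\label{lem:complete}
The model of a plant in $\cM_n(\nu,s,q)$ is admissible, with $\dim V=n_1+\rk Q_F$. Conversely, for every admissible model on $\R^r$ there is a plant in $\cM_r(\nu,s,q)$ that admits all its transitions.
\end{lemma}

\begin{proof}
In the coordinates \eqref{weier}, formula \eqref{fast} gives $V=\R^{n_1}\oplus\im Q_F$. Hence $EV+\im F=V$, and $E$ induces a surjection $V\to V/\im F$. Its kernel $V\cap\Ker NE$ has dimension $\rk F\le q$.

For the converse, use the Kronecker form. A slow or U block contributes its whole dimension to $\dim V$. An N or O block contributes $\max(b-s,0)$. Each U block, and each N block with $b>s$, contributes one to $\omega$, and the other blocks contribute nothing.

In every N or O block, delete equation $\min(b,s)$ if it is present. This leaves an N block of size $\min(b,s)$, which is empty if $b=0$. If $b>s$, it also leaves a block of size $b-s$, which is slow for type O and of type U for type N. There are now $\omega$ blocks of type U. Complete each by setting the next value of its last state equal to a separate component of $\eta$. The result is a regular plant with $R^s=0$, $F_2=0$ and $n_1=\dim V$. It uses $\omega\le q$ unknown inputs, and we take the remaining columns of $F$ to be zero.
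\end{proof}

Now give the model an output $y=\cC x$. Delays are handled by a recursion of the type used in Silverman's structure algorithm \cite{Sil}. Set $\cC_0=\cC$ and $y^{[0]}=y$. Let the rows of $[L_i,M_i]$ span the left kernel of $\col(\cE,-\cC_i)$, and define
\begin{equation}\label{rec}
\cC_{i+1}=\begin{bmatrix}\cC\\ L_i\cA\end{bmatrix},\qquad
y^{[i+1]}(k)=\begin{bmatrix}y(k)\\ M_iy^{[i]}(k+1)-L_i\cB u(k)\end{bmatrix}.
\end{equation}
By induction, $y^{[\ell]}(k)=\cC_\ell x(k)$ on every trajectory. This signal uses outputs up to time $k+\ell$ and inputs up to time $k+\ell-1$. The spaces $\cN_i=\Ker\cC_i$ satisfy
\begin{equation}\label{Nrec}
\cN_{i+1}=\{x\in\Ker\cC:\cA x\in\cE\cN_i\}.
\end{equation}
We use observers of the form
\begin{equation}\label{obs}
\hat x(k+1)=A_O\hat x(k)+B_O^uu(k)+B_O^yy^{[\ell]}(k)+N_Oy^{[\ell]}(k+1).
\end{equation}
For $\ell=0$ this is the structure used in \cite{Z}. With $\hat x(0)=0$ it is a linear estimator with delay $\ell$.

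The next lemma is classical in substance; compare \cite{DB,HM,VW}. We prove it in the form needed here.

\begin{lemma}[Model-based conditions]\label{lem:model}
Suppose that every $x\in\R^r$ begins a transition of \eqref{model}. If some estimator with delay $\ell$, linear or not, is valid for the model, then
\begin{equation}\label{mb}
\rk\begin{bmatrix}\cE\\ \cC_\ell\end{bmatrix}=r,\qquad
\rk\begin{bmatrix}\lambda\cE-\cA\\ \cC\end{bmatrix}=r\quad\text{for all }\lambda\in\mathbb C,\ |\lambda|\ge1 .
\end{equation}
Conversely, if \eqref{mb} holds, there are matrices with $A_O$ Schur stable such that every transition satisfies
\begin{equation}\label{identity}
x^+=A_Ox+B_O^uu+B_O^y\cC_\ell x+N_O\cC_\ell x^+ .
\end{equation}
\end{lemma}

\begin{proof}
Suppose that the second condition fails at $\lambda$, with kernel vector $v$. The real or the imaginary part of $\lambda^kv$ is then a trajectory with $u=0$ and $y=0$ that does not tend to zero. No estimator converges on both this trajectory and the zero trajectory.

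Suppose next that $0\ne v\in\cN_\ell\cap\Ker\cE$. By \eqref{Nrec} and the hypothesis on transitions, some trajectory starts at $v$ and has $u(k)=0$ for $k<\ell$ and $y(k)=0$ for $k\le\ell$. Since $\cE v=0$, we may precede it by $j\ge1$ zero samples to obtain a trajectory $\tau_j$. Any sum $\sum_{j\ge1}\alpha_j\tau_j$ is finite at each time, so it is a trajectory. On this trajectory $\hat x(k)$ depends only on $\alpha_1,\dots,\alpha_{k-1}$, and so does $x(k)-\alpha_kv$. We can therefore choose the $\alpha_k$ successively to make $\|x(k)-\hat x(k)\|\ge1$ for all $k\ge1$.

Conversely, assume \eqref{mb}, and let $\cN'=\{x\in\cN_\ell:\cA x\in\cE\cN_\ell\}$. Since $\cE$ is injective on $\cN_\ell$, the equation $\cE\Phi x=\cA x$ defines a linear map $\Phi:\cN'\to\cN_\ell$. Extend $\Phi$ to an endomorphism of $\cN_\ell$, and let $G$ be a linear map on $\cN_\ell$ with kernel $\cN'$. By the second condition in \eqref{mb}, the pair $(G,\Phi)$ is detectable. Choose $L$ so that $\Phi+LG$ is Schur stable on $\cN_\ell$. Let $A_O$ equal $\Phi+LG$ on $\cN_\ell$ and zero on a complement.

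The expression $x^+-A_Ox$ vanishes on every transition with $u=0$ and $\cC_\ell x=\cC_\ell x^+=0$. On the space of transitions it is therefore a linear function of $(u,\cC_\ell x,\cC_\ell x^+)$, which is \eqref{identity}.
\end{proof}

\section{Data-driven observer design}\label{sec:main}

Fix $\nu$, $s$ and $q$. The \emph{record} is an initial segment of an arbitrary trajectory of an unknown \emph{true plant} in $\cM_n(\nu,s,q)$:
\[
X_d=[x_d(0),\dots,x_d(T)],\quad Y_d=[y_d(0),\dots,y_d(T)],\quad U_p=[u_d(0),\dots,u_d(T-1)].
\]
Let $X_p$ and $X_f$ be the first and the last $T$ columns of $X_d$. These are the samples that enter the tests of \cite{Z}.

\begin{definition}
A plant in $\cM_n(\nu,s,q)$ is \emph{consistent} if $Y_d=CX_d$ and $EX_f=AX_p+BU_p+F\Gamma$ for some matrix $\Gamma$.
\end{definition}

Let $r=\rk X_d$. After a change of coordinates we have $\im X_d=\R^r\times\{0\}$, and we identify this space with $\R^r$. From now on the last $n-r$ rows of $X_d$, $X_p$ and $X_f$ are deleted, and estimates in $\R^r$ are padded with zeros. The output map of every consistent plant agrees on $\R^r$ with $C_d=Y_dX_d^\dagger$.

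Put $D=\col(X_f,X_p,U_p)$, and let the rows of $[E_d,-A_d,-B_d]$ be a basis of its left kernel. The \emph{data model} $(E_d,A_d,B_d)$ is the first-order version of Willems' most powerful unfalsified model \cite{W}. It has $\mu=2r+m-\rk D$ equations. Its transitions are transitions of every consistent plant, so it is admissible. By \eqref{count}, $\mu\ge r-q$, that is, $\rk D\le r+m+q$. We call the record \emph{saturated} if equality holds.

From now on $V$, $\omega$, $\Lambda_j$, $\Lambda^0$ and $H$ refer to the data model. Define
\begin{equation}\label{t}
t=\nu-r+\dim\Lambda_s,\qquad h=\max(s-t,0),\qquad \sigma=\dim\Lambda^0 .
\end{equation}
By \eqref{count},
\begin{equation}\label{tsplit}
t=(\nu-\dim V)+\sigma\ge\sigma\ge0 .
\end{equation}
As the proof of Lemma~\ref{lem:cert} shows, $t$ bounds the number of independent chains that can be accidents of the record.

\begin{definition}\label{def:cert}
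Let $\cW=\R^{1\times\mu}$ if the record is saturated, and otherwise let
\[
\cW=\operatorname{span}\{w_i:\ w\in\Lambda_s,\ 0\le i<h\}.
\]
Let the rows of $W$ be a basis of $\cW$. The \emph{certified model} is $(\bar E,\bar A,\bar B)=(WE_d,WA_d,WB_d)$, with output matrix $C_d$.
\end{definition}

The first question is whether a consistent plant can leave the span of the recorded states. It is decided by the condition
\begin{equation}\label{conf}
r=n\quad\text{or}\quad t=0 .
\end{equation}

\begin{lemma}[Confinement to the recorded states]\label{lem:confine}
If \eqref{conf} holds, every trajectory of every consistent plant has its states in $\R^r$. If \eqref{conf} fails, no estimator with any delay, linear or not, is valid for all consistent plants.
\end{lemma}

\begin{proof}
We first prove a claim. \emph{Suppose that $\dim V=\nu$ and that no short O block of the data model has a nonzero input term. Then every state on a trajectory of a consistent plant begins a path of the data model.}

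Let $x$ be such a state. By (K2) and Lemma~\ref{lem:count}, the next $s$ inputs of the trajectory are the inputs of a path of the data model, starting at some $x'$. This is also a path of the plant, so $x-x'$ begins a zero-input path of the plant. The initial states of such paths form a space of dimension at most $\nu$ that contains $V$. That space therefore equals $V$, and the claim follows.

If $t=0$, then \eqref{tsplit} gives $\dim V=\nu$ and $\sigma=0$, so there are no short O blocks and the claim applies. This proves the first assertion, the case $r=n$ being trivial.

Now let $r<n$ and $t\ge1$. We construct a plant with an extra state $\zeta$ that vanishes on the record but diverges on some trajectory. If $\dim V<\nu$, complete the data model by Lemma~\ref{lem:complete} with the bound $\nu-1$, and append $\zeta^+=2\zeta$.

If $\dim V=\nu$, then $\sigma\ge1$, so short O blocks exist. One of them has a nonzero input term. Otherwise the claim, applied to the true plant, would show that every vector of $\R^r$ begins a path of the data model. This is impossible: a block without input terms has $b\ge1$, because the equations are independent, and its equation $0$ forces its first state to vanish.

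Choose a short O block with a nonzero input term. Complete the data model as in Lemma~\ref{lem:complete}, and restore the deleted equation $b$ of this block in the form $x_b^+=\zeta+\beta_bu$. The block becomes an N block of size $b+1\le s$, and
\[
\zeta(k)=-\sum_{i=0}^b\beta_iu(k+b-i).
\]
This diverges for a suitable input $u(k)=\lambda^ku_0$ with $\lambda>1$.

In both cases, set the remaining $n-r-1$ states to zero by algebraic equations and take $C=[C_d,0]$. The resulting plant is consistent. Reversing the sign of the coordinate $\zeta$ gives another consistent plant. The two plants have trajectories with equal inputs and outputs whose states diverge from each other, so no estimator is valid for both.
\end{proof}

\begin{lemma}[Validity of the certified model]\label{lem:cert}
Under \eqref{conf}, every trajectory of every consistent plant is a trajectory of the certified model. Moreover, every $x\in\R^r$ begins a transition of the certified model.
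\end{lemma}

\begin{proof}
The transitions of a consistent plant with $x,x^+\in\R^r$ define an admissible model on $\R^r$. The record satisfies this model, so its equations are
\[
w(E_dx^+-A_dx-B_du)=0,\qquad w\in\mathcal L,
\]
for some subspace $\mathcal L\subseteq\R^{1\times\mu}$. By Lemma~\ref{lem:confine}, the first assertion follows once we show that $\cW\subseteq\mathcal L$.

If the record is saturated, \eqref{count} gives $\dim\mathcal L\ge r-q=\mu$, as required. Otherwise, consider the space $\Lambda'=\Lambda_s\cap\mathcal L^s$ of chains of the restricted model. By \eqref{count}, $\dim\Lambda'\ge r-\nu$. Thus $J$ induces a nilpotent map on the quotient $\Lambda_s/\Lambda'$, which has dimension at most $t$. It follows that
\[
J^t\Lambda_s\subseteq\Lambda' .
\]
The rows $w_0,\dots,w_{h-1}$ are entries of $J^tw$. Hence they lie in $\mathcal L$ for every $w\in\Lambda_s$.

Finally, each of $x_d(0),\dots,x_d(T)$ lies on a trajectory of the true plant and therefore begins a certified transition. These states span $\R^r$.
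\end{proof}

The next lemma shows that no further equation can be certified. The effect of finite-rank perturbations on Jordan chains of linear relations is studied in \cite{Leb}. Here we need a family of rank-one enlargements that preserves both admissibility bounds.

\begin{lemma}[Realization of uncertified directions]\label{lem:generic}
Suppose that the record is not saturated, and let $\cK=\Ker W\subseteq\R^\mu$. There is a nonzero polynomial $g$ on $\cK$ with the following property. If $g(K)\ne0$, then some consistent plant has among its trajectories all solutions of
\begin{equation}\label{forced}
E_dx(k+1)-A_dx(k)-B_du(k)=K\kappa(k),\qquad y(k)=C_dx(k),
\end{equation}
for all scalar sequences $\kappa$.
\end{lemma}

\begin{proof}
Eliminating $\kappa$ gives a model whose equations correspond to the rows that annihilate $K$. We mark its spaces by primes. It has at least $\mu-1$ equations, and its chains are the chains $w$ of the data model with $w_iK=0$ for all $i$.

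It suffices to show that this model is admissible. Indeed, we may then complete it by Lemma~\ref{lem:complete}, set the other $n-r$ states to zero by algebraic equations, and take $C=[C_d,0]$.

We work in Kronecker coordinates. The space $\cW$ is a direct sum over the blocks. By (K1), its part in an O block, or in an N block with $b>s$, is spanned by $f_0,\dots,f_{h-1}$. In those blocks the coordinates $f_iK$ with $i\ge h$ and $f_i\neq0$ are therefore free on $\cK$. Put $\theta=s-h=\min(s,t)$. A short O block has $s-b\le\min(s,\sigma)\le\theta$, by (K2) and \eqref{tsplit}. Consequently
\begin{equation}\label{hb}
h\le b\quad\text{for every O block.}
\end{equation}

\emph{The bound on $\dim V'$.} For $K\in\cK$, the space $\Lambda_s'$ is the kernel of
\[
\varphi_K:\Lambda_s\to\R^\theta,\qquad w\mapsto(w_hK,\dots,w_{s-1}K).
\]
We exhibit a $K$ for which $\varphi_K|_{\Lambda^0}$ has rank $\min(\sigma,\theta)$. Let the short O blocks have sizes $b_1,b_2,\dots$, and put $\delta_j=s-b_j$, so that $\sum_j\delta_j=\sigma$. Define
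\[
a_j=\min(h+\delta_1+\dots+\delta_{j-1},\ b_j).
\]
By \eqref{hb}, $h\le a_j\le b_j$. Take $f_{a_j}K=1$ in the $j$th short block, and set all other coordinates of $K$ to zero. The basis in (K2) for that block is mapped to the unit vectors at positions $a_j,\dots,a_j+\delta_j-1$. Together these intervals cover the first $\min(\sigma,\theta)$ of the positions $h,\dots,s-1$, as desired.

Hence some minor $g_1(K)$ of order $\min(\sigma,\theta)$ of $\varphi_K|_{\Lambda^0}$ is a nonzero polynomial on $\cK$, where an empty minor equals $1$. If $g_1(K)\ne0$, then \eqref{count} and \eqref{tsplit} give
\[
\dim V'\le r-(\dim\Lambda_s-\theta)+\sigma-\min(\sigma,\theta)=\nu-t+\max(\sigma,\theta)\le\nu .
\]

\emph{The bound on $\omega'$.} We have $H'\subseteq H$ and $\omega'\le r-\mu+1+\dim H'$. If $H=0$, then $\omega'\le q$ because the record is not saturated, and we take $g=g_1$.

If $H\neq0$, then (K3) provides an O block or an N block with $b>s$. In this block $f=(f_0,\dots,f_s)$ is a chain. Also $f_h\ne0$, by \eqref{hb} or by $h\le s<b$. So $g(K)=g_1(K)\,f_hK$ is a nonzero polynomial on $\cK$.

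Suppose that $g(K)\ne0$. Every chain in $\Lambda_{s+1}$ with first entry $f_0$ has the form $f+(0,w)$ with $w\in\Lambda_s$. Its entry at position $h$ is $f_h+w_{h-1}$, where $w_{-1}=0$. Since $w_{h-1}\in\cW$, this entry does not annihilate $K$. Thus $f_0\in H\setminus H'$, and $\omega'\le r-\mu+\dim H=\omega\le q$.
\end{proof}

To state the result in terms of data matrices, extend $D$ by columns to a matrix
\[
\bar D=\col(\bar X_f,\bar X_p,\bar U_p)\qquad\text{with}\qquad \im\bar D=\Ker[\bar E,-\bar A,-\bar B].
\]
A saturated record needs no new columns. Let $\bar C_\ell$ and $y^{[\ell]}$ be given by \eqref{rec} for the certified model, and put $\bar Y_p=\bar C_\ell\bar X_p$ and $\bar Y_f=\bar C_\ell\bar X_f$.

\begin{theorem}[Equivalence of conditions for an arbitrary record]\label{thm:main}
Let the record come from any trajectory of a plant in $\cM_n(\nu,s,q)$, and let $\ell\ge0$. The following statements are equivalent.
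\begin{itemize}
\item[(i)] Some linear estimator with delay $\ell$ is valid for all consistent plants.
\item[(ii)] Condition \eqref{conf} holds, and there are matrices with $A_O$ Schur stable such that
\begin{equation}\label{design}
\bar X_f=A_O\bar X_p+B_O^u\bar U_p+B_O^y\bar Y_p+N_O\bar Y_f .
\end{equation}
\item[(iii)] Condition \eqref{conf} holds, and
\begin{equation}\label{rank}
\rk\begin{bmatrix}\lambda\bar X_p-\bar X_f\\ \bar U_p\\ \bar Y_p\\ \bar Y_f\end{bmatrix}
=\rk\begin{bmatrix}\bar X_p\\ \bar U_p\\ \bar Y_f\end{bmatrix}=\rk\bar D
\qquad\text{for all }\lambda\in\mathbb C,\ |\lambda|\ge1 .
\end{equation}
\item[(iv)] Condition \eqref{conf} holds, and the certified model satisfies \eqref{mb}.
\end{itemize}
For any matrices as in (ii), the observer \eqref{obs} converges for every consistent plant and every initial estimate. If the record is saturated or $\cW=0$, the word ``linear'' can be omitted from (i).
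\end{theorem}

\begin{proof}
$(iv)\Rightarrow(ii)$: Apply Lemma~\ref{lem:model}, whose hypothesis holds by Lemma~\ref{lem:cert}, and evaluate \eqref{identity} on the columns of $\bar D$.

$(ii)\Rightarrow(i)$: Equation \eqref{design} gives \eqref{identity} on all certified transitions. By Lemma~\ref{lem:cert}, it then holds along every trajectory of every consistent plant. The error of \eqref{obs} is therefore $A_O^k(x(0)-\hat x(0))$, which tends to zero.

$(iii)\Leftrightarrow(iv)$: The middle rank in \eqref{rank} equals $\rk\bar D$ exactly when no nonzero certified transition has $x=0$, $u=0$ and $\bar C_\ell x^+=0$. This is the first condition in \eqref{mb}. The left rank equals $\rk\bar D$ exactly when no nonzero complex transition $(v,\lambda v,0)$ has $\bar C_\ell v=0$. For such a transition, induction in \eqref{Nrec} shows that $\bar C_\ell v=0$ if and only if $C_dv=0$. This gives the second condition.

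$(i)\Rightarrow(iv)$: Condition \eqref{conf} holds by Lemma~\ref{lem:confine}. For real $\lambda$, put $\mathcal I_\lambda=\im[\lambda E_d-A_d,\,B_d]$. Suppose that a row $w\ne0$ annihilates $\mathcal I_\lambda$. Then $w[E_d,A_d,B_d]=[\xi,\lambda\xi,0]$ for some $\xi\ne0$. Hence $\xi X_f=\lambda\xi X_p$, and since $X_d$ has full row rank,
\begin{equation}\label{geom}
\xi X_d=\xi x_d(0)\,[1,\lambda,\dots,\lambda^T],\qquad \xi x_d(0)\ne0 .
\end{equation}
The functional $w\mapsto wE_dx_d(0)$ is thus injective on the annihilator of $\mathcal I_\lambda$, so $\mathcal I_\lambda$ has codimension at most one. Also, a nonzero $w$ annihilates $\mathcal I_\lambda$ for at most one $\lambda$. We distinguish three cases, and only the last uses linearity of the estimator.

\emph{Case 1: the record is saturated.} The certified model is the data model, so its trajectories are trajectories of the true plant. The first $r$ components of the estimator are valid for it, and Lemma~\ref{lem:model} gives \eqref{mb}.

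\emph{Case 2: the record is not saturated and $\cW=0$.} Here $\cK=\R^\mu$. The polynomial $g$ of Lemma~\ref{lem:generic} vanishes identically on only finitely many hyperplanes. Hence there are $\lambda>1$, $x_0$ and $u_0$ with
\[
g\bigl((\lambda E_d-A_d)x_0-B_du_0\bigr)\ne0 .
\]
Suppose that $C_dv=0$ for some $v\ne0$. The inequality persists when $x_0$ is replaced by $x_0+\varepsilon v$ with $\varepsilon\neq0$ small. By Lemma~\ref{lem:generic}, both $\lambda^kx_0$ and $\lambda^k(x_0+\varepsilon v)$ are state trajectories of consistent plants under the input $\lambda^ku_0$. Their outputs agree and their difference diverges, which contradicts (i). So $C_d$ is injective, and \eqref{mb} follows.

\emph{Case 3: the record is not saturated and $\cW\ne0$.} Then $t<s$. We first show that $\mathcal I_\lambda=\R^\mu$ for some $\lambda$. Otherwise \eqref{geom} puts $[1,\lambda,\dots,\lambda^T]$ in the row space of $X_d$ for every $\lambda$, so $r=T+1$. This gives
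\[
\mu\ge2r+m-T=r+m+1,\qquad \dim\Lambda_s\ge s(\mu-r)\ge s(m+1).
\]
On the other hand, \eqref{fast} for the true plant gives $r\le\nu+sm$. By \eqref{t} we obtain $t\ge s$, a contradiction.

The polynomial matrix $[\lambda E_d-A_d,\,-B_d]$ therefore has full row rank. It follows that the residual map
\[
(x,u)\mapsto E_dx^+-A_dx-B_du
\]
is onto the space of all $\R^\mu$-valued sequences. Indeed, the Smith form reduces this assertion to nonzero scalar difference operators, which are surjective by forward recursion.

Choose a basis $K_1,\dots,K_c$ of $\cK$ with $g(K_j)\ne0$ for all $j$. Let $(x,u)$ be a trajectory of the certified model. Its residual takes values in $\cK$, so it equals $\sum_jK_j\kappa_j$ for some scalar sequences $\kappa_j$. Choose $(x^j,u^j)$ with residual $K_j\kappa_j$. By Lemma~\ref{lem:generic}, each $(x^j,u^j)$, with output $C_dx^j$, is a trajectory of a consistent plant. The remainder $(x,u)-\sum_j(x^j,u^j)$ solves the data model, so it is a trajectory of the true plant.

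Thus every certified trajectory is a finite sum of trajectories on which the estimator converges. By linearity, its first $r$ components are valid for the certified model, and Lemma~\ref{lem:model} gives \eqref{mb}.
\end{proof}

\begin{remark}[Computation and least delay]
The certified model is obtained from the left kernels of $D$ and of one $s\mu\times sr$ block Toeplitz matrix. The Kronecker form is needed only in the proofs. The observer then follows from one output injection, as in Lemma~\ref{lem:model}.

The spaces in \eqref{Nrec} decrease and are constant from $i=r$ on, so $\cA\cN_r\subseteq\cE\cN_r$. If $\cE$ is not injective on $\cN_r$, then neither is $\cE-\cA$. Hence the second condition in \eqref{mb} implies the first for $\ell=r$. Whenever a common linear estimator exists for some delay, the least such delay is the first $\ell\le r$ with $\rk\col(\bar E,\bar C_\ell)=r$.
\end{remark}

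\section{Observer design in two special cases}\label{sec:cases}

Call the record \emph{rich} if its transitions span all transitions that occur on trajectories of the true plant. Assumptions~2 and~3 of \cite{Z} require the samples of the slow state, stacked with $s+1$ consecutive known and unknown inputs, to have full row rank. By \eqref{weier} and \eqref{fast}, each transition is a fixed linear function of this stacked vector. Those assumptions therefore imply richness.

\begin{corollary}[Rich data]\label{cor:rich}
Suppose that the record is rich and that the true plant has $\rk F=q$. The true plant has a valid estimator with delay $\ell$, linear or not, if and only if \eqref{rank} holds with $\bar D=D$. In that case it has an observer \eqref{obs}.

Let the columns of $\Pi$ be a basis of
\[
\mathcal X=P\Bigl(\R^{n_1}\oplus\sum_{j=0}^{s-1}R^j\im[B_2,F_2]\Bigr).
\]
For $\ell=0$, the condition is equivalent to
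\begin{equation}\label{exactmatch}
\rk\begin{bmatrix}E\Pi&F\\ C\Pi&0\end{bmatrix}=\dim\mathcal X+q,\qquad
\rk\begin{bmatrix}\lambda E-A&F\\ C&0\end{bmatrix}=n+q\quad\text{for all }|\lambda|\ge1 .
\end{equation}
\end{corollary}

\begin{proof}
By \eqref{fast}, $\mathcal X$ is the space of initial states of trajectories. By richness it is the span of the recorded states. In the coordinates \eqref{weier}, the plant restricts to a regular plant on $\mathcal X$ with the same trajectories, and every transition of the restricted plant begins a trajectory. The data model is therefore the model of the restricted plant.

This model has $r-q$ equations, so the record is saturated. Its pencil has full row rank, so it has no O blocks and $\sigma=0$. With $\nu=n_1+\rk Q_F$, Lemma~\ref{lem:complete} and \eqref{tsplit} give $t=0$. By Lemma~\ref{lem:cert}, all consistent plants have exactly the trajectories of the data model, and Theorem~\ref{thm:main} gives the first assertion.

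For $\ell=0$, restoring $\eta$ in \eqref{mb} gives \eqref{exactmatch}. No restriction to $\mathcal X$ is needed in the second condition. Indeed, any $v$ with $(\lambda E-A)v\in\im F$ begins a complex exponential trajectory and so lies in the complexification of $\mathcal X$.
\end{proof}

\begin{remark}
The dual normalizability and matching assumptions of \cite{Z} are the first condition in \eqref{exactmatch} with $\mathcal X$ replaced by $\R^n$, and they imply that condition. Under them, the second equality in \eqref{rank} is automatic. What remains of Theorem~\ref{thm:main} is then \cite[Theorem~2]{Z} for $q=0$ and \cite[Theorem~4]{Z} for $q>0$.
\end{remark}

\begin{corollary}[No structural knowledge]\label{cor:noprior}
Let $\nu=n$ and $s\ge1$. Some estimator with delay $\ell$, linear or not, is valid for all consistent plants if and only if at least one of the following holds:
\begin{itemize}
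\item[(a)] $\rk Y_d=n$;
\item[(b)] $r=n$, $\rk D=n+m+q$, and \eqref{rank} holds with $\bar D=D$.
\end{itemize}
\end{corollary}

\begin{proof}
Here $t=n-r+\dim\Lambda_s$, so \eqref{conf} is equivalent to $r=n$. Since $t\ge\dim\Lambda_s$ and $J$ is nilpotent, $J^t\Lambda_s=0$. Hence $\cW=0$ unless the record is saturated, and Theorem~\ref{thm:main} applies to all estimators. For a saturated record it gives (b). For any other record it requires $r=n$ and $\rk C_d=n$, which is (a). Finally, (a) always permits the estimate $\hat x=C_d^\dagger y$.
\end{proof}

Thus, unless the output determines the state statically, a design from fewer than $n+m+q$ transitions requires a nontrivial bound $\nu$.

\section{Numerical examples}\label{sec:ex}

All three examples have $q=0$ and can be checked by hand.

\begin{example}[An observer without identification]
Consider the plant
\[
0=x_1-u,\qquad x_1^+=x_2,\qquad x_2^+=x_3,\qquad x_4^+=2x_4+u,\qquad y=\col(x_3,x_4),
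\]
which has slow order $1$ and index $3$. An input pulse at time $2$ gives
\[
X_d=[e_3,e_2,e_1,e_4,2e_4],\qquad U_p=[0,0,1,0].
\]
Here $\rk D=T=4$, so the record is not saturated. It is also too short for the excitation condition of \cite{Z}.

The data model consists of the four equations above and the spurious equation $x_3^+=0$. It has a slow block and an O block of size $3$. For $s=3$ we get $\dim\Lambda_3=3$ and $t=\nu-1$, so the first $4-\nu$ plant equations are certified. Theorem~\ref{thm:main} gives the following outcomes.
\begin{center}
\begin{tabular}{cll}
$\nu$ & certified equations & common estimator\\ \hline
1 & $x_1=u,\ x_1^+=x_2,\ x_2^+=x_3$ & linear, with delay $0$\\
2 & $x_1=u,\ x_1^+=x_2$ & linear, with least delay $2$\\
3 & $x_1=u$ & no linear one with any delay\\
4 & none & none of any kind
\end{tabular}
\end{center}
For $\nu=1$, a deadbeat observer is
\[
\hat x(k+1)=\col\bigl(\hat x_2(k),\ y_1(k),\ y_1(k+1),\ y_2(k+1)\bigr).
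\]
Even for $\nu=1$ the plant is not identified. Its last equation may be replaced by $x_4^++\gamma x_3^+=2x_4+u$ for any real $\gamma$.
\end{example}

\begin{example}[Length of the record]
Let $m=n=s$, and consider $x_i^+=x_{i+1}-u_{i+1}$ for $0\le i<n$, with $x_0=0$ and $y=x_n$. Every state sequence is produced by some input. The record
\[
X_d=[0,e_1,0,e_2,\dots,0,e_n,0]
\]
has $T=\rk D=2n$ and is saturated. Since $\Ker E$ is spanned by $e_n$ and there are no finite eigenvalues, \eqref{mb} holds with $\ell=0$. Corollary~\ref{cor:noprior} thus certifies an observer from $2n$ transitions, without structural knowledge. The excitation condition of \cite{Z} requires at least $n(n+1)$ transitions for this plant.
\end{example}

\begin{example}[Linearity cannot always be omitted]\label{ex:nonlinear}
Let $\nu=s=1$, and consider
\[
0=x_2-u_1,\qquad 0=x_3-u_2,\qquad x_1^+=u_2,\qquad y=\col(x_1+x_2,\,x_3),
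\]
with $X_d=[e_3,e_1,0,e_2,0]$. The data model has the extra equation $x_3^+=0$. Here $t=0$, and exactly the two algebraic equations are certified. Since $\bar E=0$ and $C_d$ is not injective, no common linear estimator with delay $0$ exists.

By regularity, the remaining equation of a consistent plant can be written as $x_1^++\gamma x_3^+=u_2$. For $k\ge1$, set
\[
\hat x_1(k)=u_2(k-1)-\hat\gamma\,y_2(k),\qquad \hat x_2(k)=y_1(k)-\hat x_1(k),\qquad \hat x_3(k)=y_2(k),
\]
starting with $\hat\gamma=0$. Let $j\ge1$ be the first time, if there is one, with $y_2(j)\ne0$. At time $j+1$ the value $x_1(j)=y_1(j)-u_1(j)$ is available and determines $\gamma$, so we may set $\hat\gamma=\gamma$. This nonlinear estimator has delay $0$ and is exact for all $k\ge1$ except possibly $k=j$.
\end{example}

\section{Conclusion}

For regular descriptor systems with given structural bounds, we have characterized the noise-free records that admit a common linear state estimator with a prescribed delay. The characterization needs no excitation or matching assumption, and it yields an observer whenever one exists. It extends to nonlinear estimators when the record is saturated or certifies no equation. In the remaining case, Example~\ref{ex:nonlinear} shows that nonlinear estimators can do more, and we have not characterized them there. Noisy records, and the extra information carried by inputs recorded beyond time $T-1$, are left for future work.

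\end{document}
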